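# Worst-Case Limits of Blind Graph-Filter Identification under Generic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal observed on a network can often be modeled as a sparse input diffused by an unknown graph filter. This paper asks when one output on an $N$-node graph determines *every* $S$-sparse input and *every* filter with $L\ge2$ coefficients, up to scale. For any shift operator, uniqueness requires minimum degree at least $S+1$, and Lipschitz stability requires minimum degree at least $2S-1$. Uniqueness for complex data also requires $N\ge2(S+L)-2$. We prove that these bounds are attained simultaneously on every connected undirected graph whose vertex connectivity equals its minimum degree. The shift may be a generically weighted Laplacian, or a generic symmetric matrix with free diagonal supported on the graph. The same bounds characterize when almost every such shift succeeds on real data. For the second class of shifts and $N\ge2(S+L)-2$, we also determine the degree needed for stability within a factor of three on every 3-connected graph. The proofs rest on a general-position theorem for the lifted filtering operator. The results concern identifiability and do not provide an efficient algorithm.

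## I. Introduction

Graph filters are polynomials in a graph-shift operator, and they model diffusion driven by exchanges between neighbors. Segarra, Mateos, Marques, and Ribeiro [1] posed the problem of recovering a filter $h$ and its sparse input $x$ from the output alone. Following [2], [3], they lifted the unknowns to the matrix $xh^T$, formulated a rank minimization problem, and studied its convex relaxations.

Their analysis leaves open when the lifted problem has a unique solution. Proposition 1 of [1] addresses its equivalence with the bilinear problem, but not uniqueness. Theorem 1 of [1] guarantees recovery of a fixed pair under a condition that forces $LS=O(N/\log^2N)$. It also replaces the graph Fourier matrix by independently resampled rows, which discards the locality of the filter. Here we keep the actual filtering operator and determine how far any guarantee for all pairs can extend.

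**Contributions.** We give lower bounds on the number of nodes and on the minimum degree (Section III). We then show that $(S+1)$-connectivity and $N\ge2(S+L)-2$ suffice for uniqueness, for generic Laplacians and for generic symmetric shifts with free diagonal (Section IV). Thus a bounded-degree graph can identify filters of length nearly $N/2$, even when its diameter is only logarithmic.

For these shifts, on graphs whose connectivity equals their minimum degree $\delta\ge1$, the exact region of identifiability is
$$S\le\delta-1,\qquad S+L\le N/2+1 .$$
Lipschitz stability holds in exactly the part of this region where $S\le(\delta+1)/2$. Uniqueness and stability therefore have different sparsity thresholds.

The main tool, Theorem 2, shows that generic graph filtering behaves like a generic linear map on any algebraic model whose supports are small relative to the connectivity.

**Relation to prior work.** Choudhary and Mitra [4] related bilinear identifiability to rank-two matrices in the kernel of the lifted operator. For deconvolution with generic dictionaries, Li, Lee, and Bresler [5] proved uniqueness for all pairs when $N>2(S+L)$. The closest result is that of Kech and Krahmer [6]. They obtained the optimal count $2(S+L)-2$ for stable injectivity of generic complex bilinear maps, including those built from two generic matrices. We use their notion of stability and their dimension-counting framework.

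Those theorems do not cover graph filters. Here the two matrices are formed from the eigenvectors and eigenvalues of one shift, which may have only $O(N)$ parameters. They cannot be varied independently. Later guarantees on actual graphs [7], [8] use many outputs, invertible filters, and random inputs.

Connectivity is known to govern general position of orthogonal representations [9] and of equilibrium stresses [10], and Theorem 2 is in that spirit. Its finiteness lemma is related to Friedland's finiteness theorem for the additive inverse eigenvalue problem [11].

**Paper outline and notation.** Section II states the model. Sections III and IV give the lower bounds and the matching guarantees, Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

We write $e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $\mathbb C^\Omega$ for the vectors supported on $\Omega$. The number of nonzero entries of $x$ is $\|x\|_0$. Dimensions of algebraic sets are complex dimensions. We use the standard theorems on constructible images and on dimensions of fibers and intersections [12].

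## II. Graph Filters and Identifiability

**Graphs and shifts.** Let $G$ be a simple connected undirected graph on $N\ge2$ nodes, with minimum degree $\delta$. It is *$\kappa$-connected* if $N>\kappa$ and deleting fewer than $\kappa$ nodes leaves it connected. For a node set $T$, let $\partial T$ be its set of outside neighbors, and let $T^+=T\cup\partial T$. In a $\kappa$-connected graph,
$$T\ne\emptyset,\quad |T^+|<N\quad\Longrightarrow\quad|\partial T|\ge\kappa. \tag{1}$$

A *shift* is a real matrix $A$ with $A_{ij}=0$ whenever $i\ne j$ are nonadjacent. We consider two classes, both of the form
$$A(w)=\sum_{b\in\mathcal B}w_b\,bb^T. \tag{2}$$

- For $\mathrm{Lap}(G)$, the weighted Laplacians, $\mathcal B$ contains one vector $e_i-e_j$ per edge.
- For $\mathrm{Sym}(G)$, the class of all symmetric shifts, $\mathcal B$ also contains $e_1,\dots,e_N$.

A property holds for a *generic* shift if it holds outside the zero set of a nonzero polynomial in $w$. It then holds for almost every choice of real weights, and for almost every choice of positive weights.

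**Filters and lifting.** We identify $h=(h_0,\dots,h_{L-1})$ with the polynomial $h(\lambda)=\sum_lh_l\lambda^l$, so the filter output is $y=h(A)x$. Likewise, we identify a matrix $Z=[z_0,\dots,z_{L-1}]$ with the polynomial vector $v(\lambda)=\sum_l\lambda^lz_l$. The rank and column space of $v$ are those of $Z$. The matrix $xh^T$ corresponds to $h(\lambda)x$.

In the node domain, the lifted operator of [1] is
$$\mathcal M(v)=\sum_lA^lz_l .$$
Since $\lambda I-A$ divides $\lambda^lI-A^l$, we have
$$\mathcal M(v)=0\quad\Longleftrightarrow\quad v=(\lambda I-A)k\ \text{ for a polynomial vector }k. \tag{3}$$
We call $k$ the *quotient* of $v$. It is unique, and $\deg k=\deg v-1$ when $v\ne0$.

**Identifiability.** Throughout, $1\le S<N$ and $L\ge2$. For $\mathbb F=\mathbb R$ or $\mathbb C$, let
$$\mathcal X_{\mathbb F}=\{xh^T:\ x\in\mathbb F^N,\ \|x\|_0\le S,\ h\in\mathbb F^L\}.$$
A shift is *$(S,L)$-identifiable* over $\mathbb F$ if $\mathcal M$ is injective on $\mathcal X_{\mathbb F}$. In that case the rank minimization problem of [1] always has $xh^T$ as its unique solution.

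A shift is *$(S,L)$-stable* if there is $c>0$ such that
$$\|\mathcal M(Z-Z')\|_2\ge c\,\|Z-Z'\|_F\qquad\text{for all }Z,Z'\in\mathcal X_{\mathbb F}.$$
Stability implies identifiability. Either property over $\mathbb C$ implies the same property over $\mathbb R$.

## III. Lower Bounds for Blind Identification

### A. Bounds for Every Shift

**Proposition 1.** *Let $A$ be any shift on $G$.*

*(a) If $A$ is $(S,L)$-identifiable over $\mathbb R$, then $\delta\ge S+1$.*

*(b) If $A$ is $(S,L)$-stable over $\mathbb R$, then $\delta\ge2S-1$.*

*(c) If $A$ is $(S,L)$-identifiable over $\mathbb C$, then $N\ge2(S+L)-2$.*

*Proof.* Let node $i$ have degree $\delta$, and set $a=(A-A_{ii}I)e_i$. Then $\|a\|_0\le\delta$ and $a_i=0$.

(a) If $\delta\le S$, the distinct elements $(\lambda-A_{ii})e_i$ and $a$ of $\mathcal X_{\mathbb R}$ have the same output.

(b) If $\delta\le2S-2$, split the entries of $a$ to write $a=a'+a''$, with both terms $(S-1)$-sparse. Then
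$$v_t=e_i+ta',\qquad v_t'=\bigl(1+t(\lambda-A_{ii})\bigr)(e_i-ta'')$$
belong to $\mathcal X_{\mathbb R}$. Their coefficients of $\lambda$ at node $i$ differ by $t$. However,
$$\mathcal M(v_t-v_t')=t^2(A-A_{ii}I)a'' .$$
Letting $t\to0$ rules out stability.

(c) Fix a set $W$ of $S+1$ nodes. Every plane in $\mathbb F^W$ has a reduced echelon basis, and both of its vectors are $S$-sparse. Hence every matrix of rank at most two with rows supported on $W$ belongs to $\mathcal X_{\mathbb F}-\mathcal X_{\mathbb F}$. Over $\mathbb C$ these matrices form an algebraic cone of dimension $2(S+L)-2$. If this exceeds $N$, the cone contains a nonzero element of $\ker\mathcal M$. ∎

Part (c) is the dimension argument of [6]. Restricting it to $S+1$ nodes removes the need to assume stability.

**Remark 1 (Directed cycle).** Parts (a) and (b) hold for any real matrix if $\delta$ denotes the least number of nonzero off-diagonal entries in a column. The directed cycle has the best coherence parameters in [1], yet it is not even $(1,2)$-identifiable. This is the familiar delay ambiguity. It shows that the resampling assumption in [1, Th. 1] cannot simply be deleted.

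### B. Real Signals

A complex intersection need not contain real points, so Proposition 1(c) does not settle the real case. The following construction shows that the count is still necessary for a guarantee that covers almost all weights.

**Proposition 2.** *Suppose that $G$ is 2-connected and $N\le2(S+L)-3$. There is an open set of real $N\times N$ matrices, containing a Laplacian of $G$ with positive weights, in which no matrix is $(S,L)$-identifiable over $\mathbb R$.*

*Proof.* See Appendix C. ∎

## IV. Identification at the Lower Bounds

### A. Assumptions and Scope

We make two assumptions.

**(as1)** The graph $G$ is $\kappa$-connected, with $\kappa\ge1$.

**(as2)** The shift $A$ is generic in $\mathrm{Lap}(G)$ or generic in $\mathrm{Sym}(G)$.

The shift is known, and the output is observed at every node. The exceptional set of weights does not depend on the signals. In particular, the support, the input, and the filter may all be chosen after seeing $A$, and the filter need not be invertible.

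### B. Main Result

**Theorem 1.** *Assume (as1), (as2), and $N\ge2(S+L)-2$. The following hold over $\mathbb C$, and hence over $\mathbb R$.*

*(a) If $\kappa\ge S+1$, then $A$ is $(S,L)$-identifiable.*

*(b) If $\kappa\ge\max\{S+1,\,2S-1\}$, then $A$ is $(S,L)$-stable.*

*(c) If $A$ is generic in $\mathrm{Sym}(G)$, $\kappa\ge3$, and*
$$\delta>\frac{\kappa}{\kappa-2}\,(2S-2),$$
*then $A$ is $(S,L)$-stable.*

*Proof.* See Appendix B. ∎

Stability is impossible when $\delta\le2S-2$. The degree bound in (c) is therefore optimal up to the factor $\kappa/(\kappa-2)$, which is at most three and tends to one as $\kappa$ grows. When connectivity equals minimum degree, no gap remains.

**Corollary 1.** *Let $G$ be $\delta$-connected. Fix one of the two classes of shifts and a field $\mathbb F\in\{\mathbb R,\mathbb C\}$. Almost every shift in the class is $(S,L)$-identifiable over $\mathbb F$ if and only if*
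$$\delta\ge S+1\qquad\text{and}\qquad N\ge2(S+L)-2. \tag{4}$$
*Almost every shift is $(S,L)$-stable over $\mathbb F$ if and only if (4) holds and $\delta\ge2S-1$.*

*Proof.* Theorem 1 gives sufficiency, and Proposition 1 gives necessity of the degree bounds. If $\delta\ge S+1$, then $G$ is 2-connected. If the node count fails, the open set of Proposition 2 meets each class in a set of positive measure. ∎

### C. General Position of the Lifted Operator

The kernel of a generic linear map into $\mathbb C^N$ meets a given algebraic cone of dimension at most $N$ only at zero. Graph filtering cannot have this property for every cone, because its kernel always contains the local relations $(\lambda I-A)e_i$. A condition on supports restores the property.

Call a nonzero polynomial vector *$\kappa$-thin* if its column space has a basis $x_1,\dots,x_R$ in which any $R-1$ vectors are jointly supported on fewer than $\kappa$ nodes. The following are $\kappa$-thin whenever they are nonzero:

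1. every $v$ of rank one;
2. every $v=hx-gx'$ with $\|x\|_0,\|x'\|_0<\kappa$;
3. every $v$ with at most $\kappa$ nonzero rows.

For the third case, take a reduced echelon basis. Omitting one vector leaves its pivot node unused.

**Theorem 2.** *Let $G$ be $\kappa$-connected. Let $\mathcal Z$ be an irreducible algebraic cone of polynomial vectors of bounded degree, with $\dim\mathcal Z\le N$.*

*(a) For generic $A\in\mathrm{Sym}(G)$, no $\kappa$-thin $v\in\mathcal Z$ satisfies $\mathcal M(v)=0$.*

*(b) Suppose that $\mathbf 1^Tv(0)$ does not vanish identically on $\mathcal Z$. For generic $A\in\mathrm{Lap}(G)$, no $\kappa$-thin $v\in\mathcal Z$ whose column space excludes $\mathbf 1$ satisfies $\mathcal M(v)=0$.*

*Proof.* See Appendix A. ∎

Applying the theorem to one or two input–filter pairs gives two uncertainty inequalities.

**Corollary 2.** *Under (as1) and (as2), the following hold for all nonzero complex vectors $x,x'$ and all nonzero complex polynomials $h,g$.*

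*(a) If $h(A)x=0$, then $\|x\|_0+\deg h\ge N+1$. Consequently, $A$ has simple spectrum and all square minors of its eigenvector matrix are nonzero.*

*(b) If $\|x\|_0,\|x'\|_0<\kappa$, $hx\ne gx'$, and $h(A)x=g(A)x'$, then*
$$\|x\|_0+\|x'\|_0+\deg h+\deg g\ge N+1 .$$

*Proof.* Fix supports and degree bounds that violate the relevant inequality. There are finitely many choices. The Zariski closure of the corresponding vectors $v=hx$, or $v=hx-gx'$, is an irreducible cone. Its dimension is at most the left side of the inequality, hence at most $N$. It contains a constant vector $e_i$, so $\mathbf 1^Tv(0)$ does not vanish identically on it.

The vectors in the statement are $\kappa$-thin. Theorem 2 excludes them unless their column space contains $\mathbf 1$. In that case the supports cover all $N$ nodes, and $\deg v\ge1$ by (3), so the inequality holds anyway.

Taking $x=e_1$ in (a) shows that the minimal polynomial of the symmetric matrix $A$ has degree $N$. Its spectrum is therefore simple. A vanishing $s\times s$ minor would give a nonzero $s$-sparse vector with $s$ zero Fourier coefficients. A polynomial of degree $N-s$ would annihilate it, contradicting (a). ∎

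Part (a) serves here as an auxiliary fact, and related statements are known. Emmrich [13] derives nonvanishing minors from a Galois group condition. Jaming and Mayeli [14] show that eigenvectors have full support for almost every potential on a connected graph.

## V. Examples

**Graphs with exact thresholds.** Corollary 1 applies to cycles, hypercubes, and complete graphs. With probability tending to one, it also applies to random regular graphs of fixed degree at least three, and to Erdős–Rényi graphs above the connectivity threshold [15].

For instance, the generically weighted 10-dimensional hypercube has $N=1024$. Its region of identifiability is $S\le9$ and $S+L\le513$. Within that region, stability holds exactly for $S\le5$.

**The sparsest identifiable graphs.** Harary [16] constructed $(S+1)$-connected graphs with $\lceil(S+1)N/2\rceil$ edges. By Proposition 1(a) and Theorem 1(a), this is the exact minimum number of edges supporting an $(S,L)$-identifiable shift whenever $N\ge2(S+L)-2$. The minimum does not depend on $L$.

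**Degree alone is insufficient.** Let a clique on $2S+1$ nodes share $S$ nodes with a larger clique. This graph is $S$-connected and has $\delta=2S$. Let $T$ be the $S+1$ unshared nodes of the small clique.

For any shift, some real $u\ne0$ supported on $T$ has $Au$ supported on $T$, because this imposes only $S$ equations. Then $(\lambda I-A)u$ is a kernel element of rank at most two on $S+1$ nodes. By the proof of Proposition 1(c), the shift is not $(S,2)$-identifiable.

**Cut nodes limit the filter length.** Suppose that $|T|\ge2$ and $|\partial T|=1$. The vectors $A^le_i$ with $i\in T$ and $l<L$ span at most $|T|+L-1$ dimensions. If $L\ge|T|$, the $2L$ vectors belonging to any two nodes of $T$ are dependent. No shift is then $(1,L)$-identifiable, however large $N$ is.

**Adjacency matrices behave differently.** For $N\ge2S+2$, the complete bipartite graph $K_{S+1,N-S-1}$ is $(S+1)$-connected. Its symmetric shifts with zero diagonal have rank at most $2S+2$. Each is therefore annihilated by a nonzero filter of length $2S+4$. Theorem 1 does not extend to that class of shifts.

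## VI. Conclusions

We determined when one output identifies every sparse input and every graph filter, for generic Laplacians and generic symmetric shifts on connected graphs whose connectivity equals their minimum degree. The number of nodes limits $S+L$ exactly as for a generic bilinear map. Locality limits $S$ alone, with separate thresholds for uniqueness and stability.

The exact region remains open when connectivity is smaller than minimum degree. We have also not bounded the stability constant or given an efficient method that reaches these limits.

## Appendix A: Proof of Theorem 2

**Preliminary definitions.** In this appendix the weights in (2) are complex. A constructible set of weights of dimension less than $|\mathcal B|$ lies in the zero set of a nonzero polynomial, so generic shifts avoid it.

Let $\Pi$ be the orthogonal projector onto the span of $\mathcal B$, and let $n$ be its rank. For $\mathrm{Sym}(G)$ we have $\Pi=I$ and $n=N$. For $\mathrm{Lap}(G)$ we have $\Pi=I-\mathbf 1\mathbf 1^T/N$ and $n=N-1$. In both cases $\Pi A=A\Pi$.

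For a vector or polynomial vector $k$, call $b\in\mathcal B$ *active* if $b^Tk$ is not identically zero. Let $r(k)$ be the rank of the active vectors. If $T$ is the set of nonzero rows of $k$, then
$$r(k)=|T^+|\qquad\text{in the class }\mathrm{Sym}(G). \tag{5}$$
Indeed, all active vectors are supported on $T^+$. They include $e_i$ for each $i\in T$, and the vector of every edge from $T$ to $\partial T$.

We bound $r(k)$ from above using the dimension of the model, and from below using connectivity.

**Finiteness of quotients.** The first lemma is the key step. It makes no genericity assumption.

**Lemma 1.** *Let $b_1,\dots,b_d\in\mathbb R^N$ be linearly independent. Fix $C\in\mathbb C^{N\times N}$ and a polynomial vector $v$. Only finitely many polynomial vectors $k$ satisfy*
$$\Bigl(\lambda I-C-\sum_{j=1}^dw_jb_jb_j^T\Bigr)k=v \tag{6}$$
*for some $w\in\mathbb C^d$. Moreover, only finitely many $w$ admit a solution with $b_j^Tk\not\equiv0$ for every $j$.*

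*Proof.* The solutions $k$ have degree bounded in terms of $v$. They therefore form a constructible subset of a finite-dimensional complex space. An infinite constructible set is unbounded, since one of its coordinate projections is cofinite in $\mathbb C$. It suffices to prove boundedness.

Suppose that solutions $(w^{(t)},k^{(t)})$ satisfy $\|k^{(t)}\|\to\infty$, where the norm is taken on coefficients. Pass to a subsequence along which:

- $k^{(t)}/\|k^{(t)}\|\to k^*\ne0$;
- $|w_j^{(t)}|\to\infty$ for $j$ in a set $J$;
- $w_j^{(t)}\to w_j^*\in\mathbb C$ for $j\notin J$.

Divide (6) by $\|k^{(t)}\|$. Since the $b_j$ are independent, each polynomial $w_j^{(t)}b_j^Tk^{(t)}/\|k^{(t)}\|$ converges to a polynomial $q_j$. With $C^*=C+\sum_{j\notin J}w_j^*b_jb_j^T$, it follows that
$$b_j^Tk^*=0\quad(j\in J),\qquad(\lambda I-C^*)k^*=\sum_{j\in J}q_jb_j .$$

Let $a\ne0$ be the leading coefficient of $k^*$. It is also the leading coefficient of $(\lambda I-C^*)k^*$. The second identity places $a$ in the complex span of $\{b_j\}_{j\in J}$. The first gives $b_j^Ta=0$ for all $j\in J$. Because the $b_j$ are real, $a^Ha=0$, a contradiction.

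Finally, for each $k$, equation (6) determines every product $w_jb_j^Tk$. It thus determines $w_j$ whenever $b_j^Tk\not\equiv0$. ∎

**Lemma 2.** *Let $\mathcal Z$ be any algebraic cone of polynomial vectors of bounded degree. For a generic shift in either class, the quotient $k$ of every nonzero $v\in\mathcal Z\cap\ker\mathcal M$ satisfies $r(k)<\dim\mathcal Z$.*

*Proof.* Let $d=\dim\mathcal Z$, and fix an independent set $\mathcal I\subset\mathcal B$ of size $d$. Consider the constructible set of pairs $(w,v)$ such that $v\in\mathcal Z$ is nonzero, $v=(\lambda I-A(w))k$, and every vector of $\mathcal I$ is active for $k$.

By Lemma 1, fixing $v$ and the weights outside $\mathcal I$ leaves finitely many possibilities. The set of pairs therefore has dimension at most $d+(|\mathcal B|-d)=|\mathcal B|$.

Every nonempty fiber over $w$ has dimension at least one, because $v$ can be rescaled. The projection onto the weights thus has dimension at most $|\mathcal B|-1$. Take the union over the finitely many choices of $\mathcal I$. ∎

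**The role of connectivity.** The next lemma shows that the response to fewer than $\kappa$ sources cannot be localized.

**Lemma 3.** *Assume (as1) and (as2). If $z\in\mathbb C$, $\xi=\Pi\xi\ne0$, and*
$$(zI-A)\xi=\Pi\eta\qquad\text{with }\|\eta\|_0<\kappa, \tag{7}$$
*then $r(\xi)=n$.*

*Proof.* Fix a node set $\Omega$ of size $\kappa-1$. Fix also a set $\mathcal A\subset\mathcal B$ of rank $r<n$ that is the active set of some nonzero vector in the range of $\Pi$. There are finitely many such choices. Define
$$\mathcal F=\{\xi:\ \Pi\xi=\xi,\ b^T\xi=0\text{ for all }b\in\mathcal B\setminus\mathcal A\},$$
$$\mathcal Y=\{(\xi,z,\eta)\in\mathcal F\times\mathbb C\times\mathbb C^\Omega:\ z\xi-\Pi\eta\in\operatorname{span}\mathcal A\}.$$

If $\xi$ has active set $\mathcal A$, then (7) reads
$$\sum_{b\in\mathcal A}w_b(b^T\xi)\,b=z\xi-\Pi\eta .$$
This is a linear system of rank $r$ in $w$, and it is solvable only for triples in $\mathcal Y$. Rescaling $(\xi,\eta)$ preserves its solutions. The weights that admit such a triple therefore form a constructible set of dimension at most $\dim\mathcal Y+|\mathcal B|-r-1$. It remains to show that $\dim\mathcal Y\le r$.

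*Symmetric shifts.* Let $T=\{i:e_i\in\mathcal A\}$, which is nonempty. By (5), $|T^+|=r<N$, so (1) gives $|\partial T|\ge\kappa$. Since $\mathcal F\subset\mathbb C^T$,
$$\dim\mathcal Y\le|T|+\kappa\le r .$$

*Laplacians.* Let the spanning subgraph of inactive edges have $p$ components, and that of active edges have $q$ components. Then $\dim\mathcal F=p-1$ and $r=N-q$. Our choice of $\mathcal A$ implies $p,q\ge2$.

Form a bipartite multigraph $H$ whose vertices are these $p+q$ components. Each node of $G$ gives one edge of $H$, joining the two components that contain it. Adjacent nodes of $G$ give edges with a common endpoint, so $H$ is connected. A spanning tree of $H$ omits
$$\gamma=N-p-q+1$$
edges.

Because $p,q\ge2$, this tree is not a star, and it contains a path with three edges. Delete the middle edge of that path and the $\gamma$ omitted edges. Two vertex-disjoint trees remain, each with at least one edge. Deleting the corresponding $\gamma+1$ nodes therefore disconnects $G$. Hence $\gamma\ge\kappa-1$.

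The ambient space $\mathcal F\times\mathbb C\times\mathbb C^\Omega$ has dimension $p+\kappa-1=r+\kappa-\gamma$. If $\gamma\ge\kappa$, we are done. If $\gamma=\kappa-1$, it suffices to show that the algebraic set $\mathcal Y$ is a proper subset. Every vector in $\operatorname{span}\mathcal A$ sums to zero on each active component, which gives a point outside $\mathcal Y$ in each of two cases.

- If $\kappa\ge2$, pick $i\in\Omega$. The vector $\Pi e_i$ has a nonzero sum on any active component that avoids $i$. Thus $(0,0,e_i)\notin\mathcal Y$.
- If $\kappa=1$, then $\gamma=0$ and $H$ is a tree. Since $p,q\ge2$, some inactive component $P$ is disjoint from some active component. With $\mathbf 1_P$ the indicator of $P$, the vector $\Pi\mathbf 1_P\in\mathcal F$ has a nonzero sum on that active component. Thus $(\Pi\mathbf 1_P,1,0)\notin\mathcal Y$. ∎

**Completion of the proof.** Suppose that a vector $v$ of the kind described in Theorem 2 lies in $\ker\mathcal M$, with quotient $k$.

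For Laplacians, $\mathbf 1^T\mathcal M(v)=\mathbf 1^Tv(0)$. Thus $v$ belongs to a fixed proper hyperplane section of the irreducible cone $\mathcal Z$, which has dimension at most $N-1$. In either class, Lemma 2 now gives
$$r(k)<n. \tag{8}$$

Write $v=\sum_{j=1}^Rh_jx_j$ in a basis that witnesses thinness. The vectors $\Pi x_j$ are independent, because in the Laplacian case their span before projection excludes $\mathbf 1$. Hence
$$(\lambda I-A)\Pi k=\sum_jh_j\,\Pi x_j\ne0 .$$
Let $f$ be the greatest common divisor of the entries of $\Pi k$. By independence, $f$ divides every $h_j$. The polynomial vector $\tilde k=\Pi k/f$ is nonzero at every point of $\mathbb C$, and
$$(\lambda I-A)\tilde k=\sum_j(h_j/f)\,\Pi x_j .$$

The left side has positive degree, so some $h_j/f$ has a root $z$. At that root, $\xi=\tilde k(z)$ satisfies (7) with $\eta$ a combination of $R-1$ basis vectors. Thinness gives $\|\eta\|_0<\kappa$, and Lemma 3 gives $r(\xi)=n$.

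Since $b^Tk=f\,b^T\tilde k$ for all $b\in\mathcal B$, every vector active for $\xi$ is active for $k$. Thus $r(k)=n$, contradicting (8). ∎

## Appendix B: Proof of Theorem 1

**Uniqueness.** Suppose that two distinct elements of $\mathcal X_{\mathbb C}$ have the same output. If one is zero, Corollary 2(a) gives $S+L-1\ge N+1$. Otherwise, Corollary 2(b) gives $2S+2(L-1)\ge N+1$. Both contradict the assumed node count. This proves (a).

**Stability from connectivity.** Let $\mathcal D$ be the Euclidean closure of the cone $\mathcal X_{\mathbb C}-\mathcal X_{\mathbb C}$. By compactness of its unit sphere, stability follows once $\mathcal D\cap\ker\mathcal M=\{0\}$.

Every nonzero $v\in\mathcal D$ is a limit
$$v=\lim_{t\to\infty}(h_tx_t-g_tx_t'),\qquad x_t\in\mathbb C^\Omega,\quad x_t'\in\mathbb C^{\Omega'}, \tag{9}$$
for some fixed sets $\Omega,\Omega'$ of size $S$. It belongs to the Zariski closure of these differences. That closure is an irreducible cone of dimension at most $2(S+L-1)\le N$, and it contains a constant vector $e_i$.

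If $\Omega$ and $\Omega'$ are disjoint, the two terms in (9) converge separately, and $v$ is $\kappa$-thin because $S<\kappa$. If they intersect, $v$ has at most $2S-1\le\kappa$ nonzero rows and is again $\kappa$-thin. Its column space excludes $\mathbf 1$ because $2S<N$. Theorem 2, applied to the finitely many pairs $\Omega,\Omega'$, proves (b).

**Stability from degree.** Assume the hypotheses of (c), and suppose that $0\ne v\in\mathcal D\cap\ker\mathcal M$.

*Step 1: an upper bound on the support of the quotient.* If $v=hx$ has rank one, then $\|x\|_0+\deg h\le2S+L-1\le N$. Corollary 2(a) excludes this, so $v$ has rank two.

The column spaces in (9) then converge to that of $v$. The limiting plane contains a unit vector of $\mathbb C^\Omega$ and a unit vector of $\mathbb C^{\Omega'}$. If these are independent, take them as a basis. Otherwise they are supported on $\Omega\cap\Omega'$, and we complete one of them to a basis with a vector supported on $\Omega\cup\Omega'$. In both cases,
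$$v=hx-gx',\qquad x,x'\text{ independent},\qquad\|x\|_0+\|x'\|_0\le2S .$$

The greatest common divisor of the entries of the quotient $k$ divides $h$ and $g$. Divide it out, so that $k(z)\ne0$ for every $z\in\mathbb C$. Let $m=\deg v$, so $1\le m\le L-1$, and let $T$ be the set of nonzero rows of $k$.

The vector $v$ lies in one of finitely many fixed cones of dimension at most $2S+2m$. Lemma 2 and (5) give
$$|T^+|\le2S+2m-1<N. \tag{10}$$

*Step 2: a signal that remains in $T$.* A common root $z$ of $h$ and $g$ would make $k(z)$ an eigenvector supported on $T$. By Corollary 2(a), eigenvectors have no zero entries. Hence $h$ and $g$ are coprime.

Choose polynomials $\alpha,\beta$ with $\alpha h+\beta g=1$, and set $u=\alpha(A)x'+\beta(A)x$. Since $h(A)x=g(A)x'$, we obtain $g(A)u=x$ and $h(A)u=x'$. In particular, $u\ne0$. Write
$$\frac{h(\lambda)g(\mu)-g(\lambda)h(\mu)}{\lambda-\mu}=\sum_{i,j=0}^{m-1}B_{ij}\lambda^i\mu^j .$$
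Uniqueness of the quotient gives $k=\sum_{i,j}B_{ij}\lambda^iA^ju$. The Bézout matrix $(B_{ij})$ of two coprime polynomials with maximum degree $m$ is invertible [17]. Therefore
$$u,\ Au,\ \dots,\ A^{m-1}u\in\mathbb C^T. \tag{11}$$

*Step 3: a lower bound on the support.* By (1) and (10), $|\partial T|\ge\kappa$. Let $G'$ be the subgraph induced on $T^+$, with edges added to make $\partial T$ a clique.

The graph $G'$ is $\kappa$-connected. Indeed, after fewer than $\kappa$ deletions, each remaining node of $T$ has a path in $G$ to a remaining node of $\partial T$. Up to its first visit to $\partial T$, this path lies in $G'$.

Choose $A'\in\mathrm{Sym}(G')$ agreeing with $A$ in the rows and columns indexed by $T$. We can take $A'$ generic, because a nonzero polynomial stays nonzero after generic values are substituted for some of its variables. Only finitely many sets $T$ and cones are involved. By (11), $(A')^lu=A^lu$ on $T^+$ for $l<m$.

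Fix $W\subset\partial T$ with $|W|=\kappa$, and suppose that $|T^+|\le\kappa m$. Choose $|T^+|$ of the polynomial vectors $\lambda^le_j$ with $j\in W$ and $l<m$. Every nonzero element of their span is $\kappa$-thin. Theorem 2(a), applied to $G'$ and this span, shows that the corresponding vectors $(A')^le_j$ form a basis of $\mathbb C^{T^+}$. Yet
$$u^T(A')^le_j=[A^lu]_j=0$$
for each of them, which forces $u=0$. This contradiction shows that $|T^+|\ge\kappa m+1$.

Combining this with (10) gives $(\kappa-2)m\le2S-2$. Every node of $T$ has all its neighbors in $T^+$, so
$$\delta\le|T^+|-1\le2S-2+2m\le\frac{\kappa}{\kappa-2}\,(2S-2).$$
This contradicts the hypothesis and proves (c). ∎

## Appendix C: Proof of Proposition 2

We construct a real ambiguity on a disconnected subgraph and show that it survives perturbation.

**Splitting the graph.** Every 2-connected graph has a node ordering in which all initial and final segments induce connected subgraphs. This is the $st$-numbering theorem [18]. Since $3\le N\le2(S+L)-3$, we can partition the nodes as $P\cup\{c\}\cup Q$ so that:

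- $P$ and $Q$ induce connected subgraphs;
- $1\le|P|,|Q|\le S+L-2$;
- $c$ has a neighbor $i\in P$ and a neighbor $j\in Q$.

**An annihilated input on each side.** Write $|P|=s+m-1$ with $1\le s\le S$ and $1\le m\le L-1$. Let $A_P$ be a generic positively weighted Laplacian on $P$. Let $\lambda_a$ be its eigenvalues and $U$ its real orthogonal Fourier matrix, whose rows are eigenvectors. By Corollary 2(a), the eigenvalues are distinct and all square minors of $U$ are nonzero. Both statements are trivial if $|P|=1$.

Choose $\Omega\subset P$ of size $s$, and a set $J$ of $s-1$ indices of nonzero eigenvalues. There is a real $x\ne0$ supported on $\Omega$ with $[Ux]_a=0$ for $a\in J$. The minor condition gives $[Ux]_a\ne0$ for $a\notin J$. Set
$$h(\lambda)=\prod_{a\notin J}(\lambda-\lambda_a).$$
Then $\deg h=m$, $h(0)=0$, and $h(A_P)x=0$.

Consider the map $(h,x)\mapsto h(A_P)x$ on real polynomials of degree at most $m$ and real inputs supported on $\Omega$. In Fourier coordinates, its differential at this point is
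$$\dot h(\lambda_a)\,[Ux]_a\quad(a\notin J),\qquad h(\lambda_a)\,[U\dot x]_a\quad(a\in J).$$
Interpolation and the minor condition show that this differential is surjective.

For any polynomial $f$, write $f^-(\lambda)=(f(\lambda)-f(0))/\lambda$. The vector $h^-(A_P)x$ has exactly one nonzero Fourier coefficient, at the eigenvalue zero. It is therefore a nonzero constant vector on $P$.

Construct $A_Q$, $x'$, and $g$ in the same way on $Q$.

**Joining the two sides.** Let $A_0=A_P\oplus0\oplus A_Q$. Let $A_t$ be the Laplacian obtained by adding the edges $\{c,i\}$ and $\{c,j\}$ with weight $t$. Now regard $\theta=(h,x,g,x')$ as a real variable with the above supports and degree bounds, and define
$$F(t,\theta)=h(A_t)x-g(A_t)x' .$$

The entry $F_c(0,\theta)$ vanishes identically. Dividing $F_c$ by $t$ and keeping the other entries therefore gives a polynomial map $\tilde F$. Since $e_c^TA_0=0$, its value at $t=0$ is
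$$\tilde F_P=h(A_P)x,\qquad\tilde F_Q=-g(A_Q)x',\qquad\tilde F_c=-[h^-(A_P)x]_i+[g^-(A_Q)x']_j .$$

At the constructed point, both terms of $\tilde F_c$ are nonzero. Rescaling $x'$ by a nonzero real number gives a point $\theta_0$ with $\tilde F(0,\theta_0)=0$.

The differential in $\theta$ is surjective at this point. We have shown that it is onto the coordinates in $P\cup Q$. In addition, rescaling $x$ changes $\tilde F_c$ while leaving all other coordinates zero.

By the implicit function theorem, for a small $t>0$ the map $F(t,\cdot)$ has a real zero near $\theta_0$ with surjective differential. Apply the theorem again, with the matrix as the parameter. For every real matrix $A$ near $A_t$, the equation $h(A)x=g(A)x'$ then has a real solution near $\theta_0$.

Both inputs and both filters in that solution are nonzero, and the inputs have disjoint supports. Hence $xh^T\ne x'g^T$. Finally, $A_t$ is a Laplacian of $G$ with nonnegative weights, so each of its neighborhoods contains one with positive weights. ∎
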